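\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{Smoothed Functional Algorithms for Measurable Costs:\\
Exact Convergence and the Special Role of the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed functional (SF) algorithms tune a stochastic system by following the gradient of a smoothed version of its cost. For $q$-Gaussian kernels, the theorem of Ghoshdastidar, Dukkipati and Bhatnagar asserts convergence to a neighborhood of the stationary set when the long-run average cost is continuously differentiable. For discontinuous costs, existing results on SF methods provide one stationary limit point. We show that, with the Gaussian kernel and a polynomially decreasing smoothing parameter, every limit point of a one-simulation SF algorithm is almost surely stationary, for every measurable cost. In dimension at least two, this fails for every other $q$-Gaussian kernel: we construct a bounded cost on which the iterates pass a non-stationary point infinitely often. An additional random move, made at sparse times, restores convergence for all $q$.
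\end{abstract}

\section{Introduction}

The cost of operating a queue, an inventory or a communication network is seldom known in closed form, and the parameters of such systems are usually tuned by simulation. Stochastic approximation \citep{RM} can do this once an estimate of the gradient is available. Estimates that use only observed costs include finite differences \citep{KW}, simultaneous perturbations \citep{Spall} and smoothed functionals (SF) \citep{KK}. An SF method convolves the cost with a kernel of width $\beta$ and differentiates the kernel.

Gaussian SF algorithms for the long-run average cost of a Markov process were developed by \citet{BB} and \citet{B07}. \citet{GDB} extended them to the $q$-Gaussian family, which contains the Gaussian and Cauchy kernels as well as kernels of compact support. Their main theorem assumes ergodicity, a stochastic Lyapunov function and a continuously differentiable cost. It states that, for each $\epsilon>0$ and all small $\beta$, the iterates approach the $\epsilon$-neighborhood of the stationary set. Rates have since been obtained for related methods with smooth costs; see \citet{ACPT} and, for Markovian data, \citet{LLW}.

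The definition of an SF method does not require differentiability, and threshold rules readily produce costs that are not even continuous. Smoothing of discontinuous objectives goes back to \citet{GN}, and the corresponding notion of stationarity is due to \citet{ENW}. Gaussian smoothing of such objectives has recently been analyzed by \citet{A24,A25}. The work closest to ours is that of \citet{MZ}, who treat Borel measurable objectives with exact evaluations and a compactly supported kernel. They prove that weighted averages of the squared smoothed gradients tend to zero. They deduce that bounded iterates have a subsequence converging to a stationary point.

As far as we know, all existing guarantees for SF methods on general discontinuous costs concern averages or subsequences. There is a specific obstacle. Halving $\beta$ can change the smoothed cost by a fixed amount, so the progress made by the gradient steps can be undone at every scale. This loss appears as a term $\log(\beta_0/\beta_n)$ in the bound of \citet{MZ}, and it leaves open whether the remaining limit points are stationary.

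\subsection*{Summary of our contributions}

We settle this question for the $q$-Gaussian family. We use a one-simulation SF algorithm with a decreasing smoothing parameter, which simulates feasible parameters only.
\begin{enumerate}
\item For the Gaussian kernel and \emph{every measurable cost}, almost surely the smoothed values converge and \emph{all} limit points are stationary (Theorem~\ref{thm:gauss}). The logarithmic term is absent from the corresponding bound (Proposition~\ref{prop:gauss}).
\item For every $q\ne1$ and every dimension $N\ge2$, the first statement is false (Theorem~\ref{thm:counter}). For these kernels, the restriction to subsequences reflects the actual behavior of the algorithm.
\item For every $q$, a staged version of the algorithm has the convergence properties of the first statement for every measurable cost (Theorem~\ref{thm:allq}).
\end{enumerate}
For continuously differentiable costs, our stationary points are stationary in the sense of \citet{GDB}. Compared with their theorem, we therefore remove the differentiability assumption, and we replace the $\epsilon$-neighborhood by the stationary set itself. Our algorithms modify theirs; in particular, the simulation time per update must grow. No Lyapunov function is needed for suitable simulation times to exist.

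The first result rests on a volume argument. By the heat equation, the value lost when $\beta$ is reduced is proportional to the divergence of the mean update. A run that kept losing value would keep expanding volume, and a bounded set does not allow this. The exact identity we use is of the type known in statistical physics as an integral fluctuation theorem \citep{Seifert}. That the Gaussian is distinguished by the behavior of extrema across scales is a classical theme of scale-space theory \citep{Koen,Babaud}, which also motivates our counterexample.

Section~\ref{sec:prelim} describes the problem, and Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:conv} proves their convergence. The counterexample occupies Section~\ref{sec:counter}, and Section~\ref{sec:concl} concludes. The appendix explains how to sample the perturbations.

\section{Background and Preliminaries}\label{sec:prelim}

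\subsection{Problem Framework}

Let $C\subset\R^N$ be compact and convex, with nonempty interior, and let $\mathcal P_C$ be the projection onto $C$. A parameter $\theta\in C$ determines the transition kernel of a Markov process $(Y_m)$. The kernel is jointly measurable in the parameter and the state. The single-stage cost $h$ is measurable and nonnegative.

\begin{assumption}\label{as:erg}
For each $\theta\in C$ there is a finite number $J(\theta)$ such that, when the parameter is held at $\theta$, the average $L^{-1}\sum_{m=1}^L h(Y_m)$ tends to $J(\theta)$ in probability, from every initial state.
\end{assumption}

This holds for positive Harris recurrent processes with an integrable cost. It implies that $J$ is Borel measurable. We assume no other regularity of $J$. Minimizing $J$ over $C$ is the same as maximizing over $\R^N$ the \emph{reward}
\[
r(x)=\frac{1}{1+J(x)}\quad(x\in C),\qquad r(x)=0\quad(x\notin C).
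\]

\subsection{Smoothed Functionals}

For a probability density $G$ with an integrable weak gradient, put $G_\beta(x)=\beta^{-N}G(x/\beta)$ and $u_\beta=G_\beta*r$. Then $u_\beta$ is continuously differentiable and takes values in $[0,1]$. Following \citet{ENW}, we call $\theta\in C$ \emph{stationary} if there are $\theta_j\in C$ and $\beta_j>0$ with
\begin{equation}\label{eq:stat}
\theta_j\to\theta,\qquad \beta_j\to0,\qquad \nabla u_{\beta_j}(\theta_j)\to0 .
\end{equation}
Proposition~\ref{prop:K} compares this with the usual notions.

\subsection{The multivariate $q$-Gaussian distribution}

Fix $q<1+2/N$. For $q\neq1$, the standard $q$-Gaussian density is
\[
G(\eta)\propto\rho(\eta)_+^{1/(1-q)},\qquad
\rho(\eta)=1-\frac{(1-q)\|\eta\|^2}{N+2-Nq}.
\]
For $q=1$ it is the standard normal density, and $\rho\equiv1$. From now on $G$ denotes this density, and $K_q$ is the set of stationary points~\eqref{eq:stat}.

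We fix two exponents. The first, $\mu\in(0,1]$, satisfies $\int\|\eta\|^\mu G(\eta)\dd\eta<\infty$. The second is $\nu=1$ if $q>0$, and any $\nu\in(0,1/(1-q))$ if $q\le0$. Constants in $O(\cdot)$ never depend on $\beta$, on the current parameter or on the iteration index.

\section{$q$-Gaussian based Algorithms for Measurable Costs}\label{sec:alg}

\subsection{Gradient estimation via the escort distribution}

The estimator of \citet{GDB} samples $\eta$ from $G$ and uses a weight proportional to $\eta/\rho(\eta)$. This weight has infinite variance when $q\le0$. We move the factor $1/\rho$ into the sampling law, by setting
\[
\widetilde G(\eta)=\frac{2\,G(\eta)}{(N+2-Nq)\,\rho(\eta)}\quad\text{where }G(\eta)>0,
\]
and $\widetilde G=0$ elsewhere. This function is proportional to $G^q$ on the support of $G$. It is the escort density of \citet{TMP}; in the language of mean shift, $G$ is its shadow \citep{Cheng}. For $q=1$ we have $\widetilde G=G$.

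\begin{lemma}\label{lem:kernel}
The function $\widetilde G$ is a probability density with $\E_{\widetilde G}\|\eta\|^2=N$. For bounded measurable $f$, all $\theta,v\in\R^N$ and each fixed $\varrho>0$,
\begin{align}
&\nabla(G_\beta*f)(\theta)=\beta^{-1}\E_{\widetilde G}[\eta f(\theta+\beta\eta)],\label{eq:grad}\\
&u_\beta(\theta+v)=u_\beta(\theta)+\nabla u_\beta(\theta)\cdot v+O\big((\|v\|/\beta)^{1+\nu}\big),\label{eq:taylor}\\
&\textstyle\int_{\|x\|>\varrho}\|\nabla G_\beta(x)\|\dd x\to0\quad\text{as }\beta\to0.\label{eq:tail}
\end{align}
In particular, $\|\nabla u_\beta\|\le\sqrt N/\beta$.
\end{lemma}

\begin{proof}
Differentiation gives $\nabla G=-\eta\widetilde G$. There is no boundary term for $q<1$, since $G$ is continuous. Integration by parts gives $\int\|\eta\|^2\widetilde G=N$. Integrating the identity $2G=\big(N+2-Nq-(1-q)\|\eta\|^2\big)\widetilde G$ now gives $\int\widetilde G=1$, and \eqref{eq:grad} follows. The integral in \eqref{eq:tail} is at most $\varrho^{-1}\E_{\widetilde G}[\|\eta\|^2\one\{\beta\|\eta\|>\varrho\}]$, which tends to zero.

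For \eqref{eq:taylor}, it suffices to show that $\|\nabla G(\cdot+v)-\nabla G\|_{L^1}=O(\|v\|^\nu)$ for small $v$. If $q>0$, the weak second derivatives of $G$ are integrable, and this is immediate. If $q\le0$, let $e=1/(1-q)$ and let $d$ be the distance to the boundary of the support. Inside the support, $\|\nabla G\|=O(d^{e-1})$ and $\|\nabla^2G\|=O(d^{e-2})$. Points with $d\le2\|v\|$ contribute $O(\|v\|^e)$. The other points contribute $O\big(\|v\|\int_{\|v\|}^{O(1)}t^{e-2}\dd t\big)$. Both terms are $O(\|v\|^\nu)$.
\end{proof}

\subsection{The stationary set}

Stationarity excludes feasible directions of uniform descent.

\begin{proposition}\label{prop:K}
Let $\theta^*\in C$, and let $\theta^*+d$ be an interior point of $C$. Suppose that $J$ is bounded near $\theta^*$ and that, for some $c,t_0>0$,
\[
J(x+td)\le J(x)-ct\qquad\text{for all $x\in C$ near $\theta^*$ and all }0<t\le t_0 .
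\]
Then $\theta^*\notin K_q$. Consequently, if $J$ is continuously differentiable, then
\[
K_q\subset K:=\{\theta\in C:\nabla J(\theta)\cdot(x-\theta)\ge0\text{ for all }x\in C\}.
\]
\end{proposition}

The set $K$ consists of the equilibria of the projected gradient ODE. It is the set that appears in the theorem of \citet{GDB}.

\begin{proof}
Take a small ball $B$ around $\theta^*$ with $B+d\subset C$. For some $c'>0$, all $x\in B$ and all small $t$, we have $r(x+td)-r(x)\ge c't\,\one_C(x)$. For $x\notin C$ this holds because $r\ge0$. Hence $\partial_dr\ge c'\one_C$ on $B$ in the sense of distributions.

Let $\omega$ be a smooth function with values in $[0,1]$, supported in $B$ and equal to one near $\theta^*$. Split $G_\beta(\theta-\cdot)$ into its products with $\omega$ and $1-\omega$. By \eqref{eq:tail}, uniformly for $\theta$ near $\theta^*$,
\[
\partial_du_\beta(\theta)\ge c'\int_C\omega(x)G_\beta(\theta-x)\dd x-o(1).
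\]
By convexity, $C$ occupies at least a fixed fraction of every small ball centered in $C$. The integral is therefore bounded away from zero for $\theta\in C$ near $\theta^*$ and small $\beta$. This proves $\theta^*\notin K_q$.

If $J$ is continuously differentiable and $\theta^*\notin K$, then $\nabla J(\theta^*)\cdot(x-\theta^*)<0$ for some interior point $x$. The first part applies with $d=x-\theta^*$.
\end{proof}

\subsection{Proposed Algorithms}

\begin{assumption}\label{as:step}
For $n\ge n_0\ge1$, the step-size is $a_n=a_*n^{-\alpha}$ and the smoothing parameter is $\beta_n=\beta_*n^{-b}$. Here $a_*,\beta_*,b>0$, $\alpha\le1$ and $\alpha-2b>1/(1+\nu)$. The ratio $\gamma_n=a_n/\beta_n^2$ satisfies $\gamma_{n_0}\le1/2$.
\end{assumption}

Thus $\sum a_n=\infty$, while $\sum\gamma_n^2\le\sum\gamma_n^{1+\nu}<\infty$. For $q>0$ one may take $a_n=1/n$ and $\beta_n=n^{-1/5}$.

\medskip
\noindent\textbf{The basic algorithm.} Choose $\theta_{n_0}\in C$. For $n=n_0,n_0+1,\dots$:
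\begin{enumerate}
\item Draw $\eta_n$ from $\widetilde G$, independently of the past, and put $X_n=\theta_n+\beta_n\eta_n$.
\item If $X_n\notin C$, put $R_n=0$. Otherwise, continue the simulation for $L_n$ transitions with parameter $X_n$, and let $\widehat J_n$ be the average of the observed costs. Put $R_n=1$ with probability $1/(1+\widehat J_n)$, and $R_n=0$ otherwise.
\item Put $\theta_{n+1}=\theta_n+(a_n/\beta_n)\,\eta_nR_n$.
\end{enumerate}
The update equals $(1-\gamma_nR_n)\theta_n+\gamma_nR_nX_n$, so the iterates remain in $C$ without projection.

\medskip
\noindent\textbf{The staged algorithm.} Put $n_k=2^{k^2}n_0$. Run Steps 1--3 with $\beta_n=\beta_*n_k^{-b}$ for $n_k\le n<n_{k+1}$; this can only reduce $\gamma_n=a_n/\beta_n^2$. Add the following step.
\begin{enumerate}
\item[4.] If $n+1=n_{k+1}$, draw an independent $\eta_k'$ from $G$ and replace $\theta_{n+1}$ by $\mathcal P_C(\theta_{n+1}+\beta_n\eta_k')$.
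\end{enumerate}

The block lengths $L_n$ have to grow in general. A part of the cost that responds with a delay longer than the block is independent of the current perturbation, so the gradient estimate cannot detect it. Let $\F_n$ be generated by the perturbations and the bits $R_m$ used to compute $\theta_n$, and define
\[
\pi_n=\mathsf P(R_n=1\mid\F_n,\eta_n),\qquad \varepsilon_n=\E|\pi_n-r(X_n)| .
\]

\begin{assumption}\label{as:block}
The block lengths are such that $\sum_n\varepsilon_n<\infty$.
\end{assumption}

Such lengths exist under Assumption~\ref{as:erg} alone. Once the earlier lengths are fixed, dominated convergence gives $\varepsilon_n\to0$ as $L_n\to\infty$, so we can arrange $\varepsilon_n\le n^{-2}$.

Quantitative ergodicity gives explicit choices. If the mean absolute error of a block average is at most $V(Y_0)L^{-1/2}$ for every $\theta$, and $\sup_m\E V(Y_m)<\infty$ along the run, then $L_n=n^3$ suffices. If $h\le h_{\max}$, one may replace $1/(1+x)$ by $1-x/(2h_{\max})$ throughout and use only the last cost of each block. Under geometric ergodicity that is uniform in the parameter and the initial state, $L_n=\lceil\log^2(n+1)\rceil$ then suffices.

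\section{Convergence of the proposed Algorithms}\label{sec:conv}

Write $u_n=u_{\beta_n}$. We shall establish three properties of a run:
\begin{itemize}
\item[(C1)] $\sum_na_n\|\nabla u_n(\theta_n)\|^2<\infty$;
\item[(C2)] the sequence $u_n(\theta_n)$ converges;
\item[(C3)] every limit point of $(\theta_n)$ lies in $K_q$, so that $\operatorname{dist}(\theta_n,K_q)\to0$.
\end{itemize}
We begin with two reductions common to both algorithms. Call a run \emph{ideal} if Step~2 sets $R_n=1$ with probability exactly $r(X_n)$. By Lemma~\ref{lem:kernel}, the increment $\Delta_n=\gamma_n\beta_n\eta_nR_n$ of Step~3 then satisfies
\begin{equation}\label{eq:moments}
\E[\Delta_n\mid\F_n]=a_n\nabla u_n(\theta_n),\qquad
\E[\|\Delta_n\|^2\mid\F_n]\le N\gamma_n^2\beta_n^2 .
\end{equation}

\begin{lemma}\label{lem:couple}
Suppose that the ideal run satisfies {\rm(C1)--(C3)} almost surely, from every starting time and every point of $C$. Then, under Assumption~\ref{as:block}, so does the actual run.
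\end{lemma}

\begin{proof}
The law of the actual iterates is reproduced by taking independent uniform variables $U_n$ on $[0,1]$ and putting $R_n=\one\{U_n<\pi_n\}$. Start an ideal run from $\theta_m$ at time $m$, using the same perturbations and the same $U_n$. If the two runs first differ at step $n$, then $U_n$ lies between $\pi_n$ and $r(X_n)$. This event has probability $\varepsilon_n$. Hence the runs agree forever with probability at least $1-\sum_{n\ge m}\varepsilon_n$. Properties (C1)--(C3) do not depend on finitely many initial terms, so we may let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:limit}
For an ideal run of either algorithm, {\rm(C1)} implies {\rm(C3)} almost surely.
\end{lemma}

\begin{proof}
Write $\theta_{n+1}=\theta_n+a_n\nabla u_n(\theta_n)+\zeta_n$. The series $\sum\zeta_n$ converges almost surely. Indeed, the contribution of Step~3 is an $L^2$-bounded martingale, by \eqref{eq:moments}. The contribution of Step~4 converges absolutely, because $\sum_k(\beta_{n_k}\|\eta'_k\|)^\mu$ has finite mean.

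Fix a run on which $\sum\zeta_n$ converges and (C1) holds. Suppose that $\theta^*\notin K_q$ is a limit point. There are $c,\varrho>0$ such that $\|\nabla u_n\|\ge c$ on $B=\{\theta\in C:\|\theta-\theta^*\|\le2\varrho\}$ for all large $n$. By (C1),
\[
\sum_na_n\|\nabla u_n(\theta_n)\|\one\{\theta_n\in B\}<\infty .
\]
Choose a large $m$ with $\|\theta_m-\theta^*\|<\varrho$, such that the tail of this series and all sums $\|\sum_{j=m}^n\zeta_j\|$ are below $\varrho/2$. By induction, $\theta_n\in B$ for all $n\ge m$. Since $\sum a_n=\infty$, this contradicts (C1).
\end{proof}

\subsection{Convergence with the Gaussian kernel}

Let $q=1$, and consider an ideal run of the basic algorithm. In the next two results, $R_n$ may be any $[0,1]$-valued variable whose conditional law depends only on $X_n$ and has mean $r(X_n)$. Define
\[
D_n=N\log(1-\gamma_nR_n)+\frac{\|\eta_n\|^2}{2}\big(1-(1-\gamma_nR_n)^2\big),\qquad
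S_n=\sum_{m=n_0}^{n-1}D_m .
\]
The recursion makes sense from any starting point $\theta\in\R^N$, and we write $\E_\theta$ for the corresponding expectation.

\begin{lemma}\label{lem:volume}
For every measurable $\phi\ge0$ and every $n$,
\[
\int_{\R^N}\E_\theta\big[e^{S_n}\phi(\theta_n)\big]\dd\theta=\int_{\R^N}\phi(\theta)\dd\theta .
\]
\end{lemma}

\begin{proof}
By the Markov property, it suffices to treat one step. We omit its index. Let $Q(x,\mathrm dR)$ be the law of $R$ given $X=x$, and put $\theta'=(1-\gamma R)\theta+\gamma Rx$. Since $x-\theta'=(1-\gamma R)(x-\theta)$, the definition of $D$ gives
\[
e^{D}\,G_\beta(x-\theta)=(1-\gamma R)^N\,G_\beta(x-\theta').
\]
For fixed $x$ and $R$, the map $\theta\mapsto\theta'$ has Jacobian $(1-\gamma R)^N$. Therefore
\[
\iiint e^D\phi(\theta')G_\beta(x-\theta)\dd\theta\,Q(x,\mathrm dR)\dd x
=\iint\phi(\theta')G_\beta(x-\theta')\dd\theta'\dd x=\int\phi .\qedhere
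\]
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $q=1$, let Assumption~\ref{as:step} hold, and let $\theta_{n_0}$ be uniformly distributed on $C$. Then the ideal run satisfies {\rm(C1)} and {\rm(C2)} almost surely. Moreover,
\[
\sum_na_n\,\E\|\nabla u_n(\theta_n)\|^2<\infty .
\]
\end{proposition}

\begin{proof}
The iterates stay in $C$. Lemma~\ref{lem:volume} with $\phi=\one_C$ therefore gives $\E e^{S_n}\le1$. By Jensen's inequality, $\E S_n\le0$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:Slog}
S_n\le2\log n\quad\text{for all large }n.
\end{equation}

Call a sequence \emph{negligible} if its $n$th term is a martingale difference with second moment $O(\gamma_n^2)$ plus a variable with absolute mean $O(\gamma_n^2)$. The partial sums of such a sequence converge almost surely and are bounded in $L^1$. Put
\[
Z_n=u_n(\theta_n),\qquad H_n=\E\big[(\|\eta_n\|^2-N)\,r(X_n)\mid\F_n\big],\qquad |H_n|\le2N .
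\]
Since $D_n=\gamma_nR_n(\|\eta_n\|^2-N)+O(\gamma_n^2(1+\|\eta_n\|^2))$, we have
\begin{equation}\label{eq:DH}
D_n=\gamma_nH_n+\text{negligible}.
\end{equation}

The same quantity $H_n$ measures the effect of changing $\beta$. Differentiating the Gaussian density shows that $\beta\,\partial_\beta u_\beta(\theta_n)=H_n$ at $\beta=\beta_n$. It also shows that all second derivatives of $u_\beta(\theta)$ in $(\theta,\beta)$ are $O(\beta^{-2})$. Now $\beta_{n+1}/\beta_n=1-b/n+O(n^{-2})$ and $1/n=O(\gamma_n)$. Taylor's formula and \eqref{eq:moments} give
\[
Z_{n+1}-Z_n=a_n\|\nabla u_n(\theta_n)\|^2-\frac bnH_n+\text{negligible}.
\]
Let $\kappa_n=b/(n\gamma_n)$, which is a constant multiple of a negative power of $n$. By \eqref{eq:DH}, we may replace $(b/n)H_n$ by $\kappa_nD_n$. Summation by parts yields
\begin{equation}\label{eq:main}
Z_n+\kappa_nS_n=\sum_{m=n_0}^{n-1}a_m\|\nabla u_m(\theta_m)\|^2-\sum_{m=n_0+1}^{n}(\kappa_{m-1}-\kappa_m)S_m+E_n,
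\end{equation}
where $E_n$ converges almost surely and is bounded in $L^1$. Take expectations and use $Z_n\le1$ and $\E S_m\le0$. This proves the last assertion of the proposition.

We now argue along a fixed run satisfying \eqref{eq:Slog}. The left side of \eqref{eq:main} is bounded above, and $\sum(\kappa_{m-1}-\kappa_m)S_m^+<\infty$. Hence (C1) holds,
\begin{equation}\label{eq:neg}
\sum_m(\kappa_{m-1}-\kappa_m)S_m^-<\infty,
\end{equation}
and $Z_n+\kappa_nS_n$ converges. To obtain (C2), it remains to show that $\kappa_nS_n\to0$.

By \eqref{eq:Slog}, $\limsup\kappa_nS_n\le0$. By \eqref{eq:DH}, for large $n$ and all $m\ge n$,
\[
\kappa_n|S_m-S_n|\le\kappa_n\big(2N(m-n)\gamma_n+1\big)=2Nb\,\frac{m-n}{n}+\kappa_n .
\]
Fix $\epsilon>0$ and put $n'=\lfloor(1+\epsilon/(8Nb))n\rfloor$. If $\kappa_nS_n\le-\epsilon$ for a large $n$, then $\kappa_nS_m\le-\epsilon/2$ for $n\le m\le n'$. The terms of \eqref{eq:neg} with $n<m\le n'$ then add up to at least $(\epsilon/2)(1-\kappa_{n'}/\kappa_n)$. This expression has a positive limit. By \eqref{eq:neg}, there can be only finitely many such $n$.
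\end{proof}

\begin{theorem}\label{thm:gauss}
Let $q=1$, and let Assumptions~\ref{as:erg}--\ref{as:block} hold. From every initial parameter in $C$, the basic algorithm satisfies {\rm(C1)--(C3)} with probability one.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:couple} and~\ref{lem:limit}, it suffices to prove (C1) and (C2) for an ideal run started at any time from any $\theta\in C$. Proposition~\ref{prop:gauss} gives these properties, for each starting time, from Lebesgue almost every point of $C$.

On the event that the first nonzero bit is $R_n$, we have $\theta_{n+1}=\theta+\gamma_n\beta_n\eta_n$. This point almost surely avoids the exceptional null set for time $n+1$. The Markov property then gives (C1) and (C2).

It remains to consider the event that all bits are zero. Its probability is $\prod_n(1-u_n(\theta))$. If this is positive, then $\sum u_n(\theta)<\infty$. On that event $\theta_n=\theta$ for all $n$, so (C2) holds. By \eqref{eq:grad} and the Cauchy--Schwarz inequality, $a_n\|\nabla u_n(\theta)\|^2\le Nu_n(\theta)$, so (C1) holds too.
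\end{proof}

\noindent\textbf{Remark.} The argument also covers unconstrained problems with exact evaluations. Let $r:\R^N\to[0,1]$ be any measurable function, and let $R_n=r(X_n)$. Then Step~3 is the usual one-sample Gaussian SF iteration. Start uniformly in a ball, and apply Lemma~\ref{lem:volume} to the indicators of larger balls. This gives \eqref{eq:Slog} on the event that the iterates are bounded, and the pathwise part of the proof is unchanged. So, from almost every starting point, (C1)--(C3) hold almost surely on that event, with $C=\R^N$ in \eqref{eq:stat}.

\subsection{Convergence with general $q$}

The next lemma shows that the random move of Step~4 compensates, on average, for the change of scale.

\begin{lemma}\label{lem:jump}
Let $0<\beta'<\beta$ and $\theta\in C$, and let $\eta'$ have density $G$. Then
\[
\E\,u_{\beta'}\big(\mathcal P_C(\theta+\beta\eta')\big)\ge u_\beta(\theta)-O\big((\beta'/\beta)^\mu\big).
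\]
If $J$ is Lipschitz on $C$, then also $u_{\beta'}(\theta)\ge u_\beta(\theta)-O\big((\beta-\beta')\beta^{\mu-1}\big)$.
\end{lemma}

\begin{proof}
Projection does not increase the distance to any point of $C$. The kernel is radially nonincreasing, and $r$ is nonnegative and vanishes outside $C$. Hence $u_{\beta'}\circ\mathcal P_C\ge u_{\beta'}$. Since convolutions commute,
\[
\E\,u_{\beta'}(\theta+\beta\eta')=\E\,u_\beta(\theta+\beta'\eta')
\ge u_\beta(\theta)-\E\min\big\{1,\sqrt N\beta'\|\eta'\|/\beta\big\}.
\]
The first claim follows from $\min\{1,t\}\le t^\mu$.

For the second claim, consider $r(\theta+\beta'\eta')-r(\theta+\beta\eta')$. It is nonnegative if $\theta+\beta\eta'\notin C$. Otherwise both points lie in $C$ and $\|\eta'\|=O(1/\beta)$. The difference is then $O\big((\beta-\beta')\beta^{\mu-1}\|\eta'\|^\mu\big)$. Take expectations.
\end{proof}

\begin{theorem}\label{thm:allq}
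Let $q<1+2/N$, and let Assumptions~\ref{as:erg}--\ref{as:block} hold. From every initial parameter in $C$, the staged algorithm satisfies {\rm(C1)--(C3)} with probability one. If $J$ is Lipschitz on $C$, so does the basic algorithm. In particular, if $J$ is continuously differentiable, then $\operatorname{dist}(\theta_n,K)\to0$ almost surely for both algorithms.
\end{theorem}

\begin{proof}
Consider an ideal run with any starting time and point. By \eqref{eq:taylor}, \eqref{eq:moments} and Lemma~\ref{lem:jump},
\[
\E[u_{n+1}(\theta_{n+1})\mid\F_n]\ge u_n(\theta_n)+a_n\|\nabla u_n(\theta_n)\|^2-O(\gamma_n^{1+\nu})-e_n .
\]
For the staged algorithm, $e_n=O(2^{-b\mu(2k+1)})$ when $n+1=n_{k+1}$, and $e_n=0$ otherwise. For the basic algorithm with Lipschitz $J$, we have $e_n=O(n^{-1-b\mu})$. In both cases the error terms are deterministic and summable.

Adding their partial sums to $u_n(\theta_n)$ produces a bounded submartingale, which proves (C2). Summing expectations proves (C1). Lemmas~\ref{lem:limit} and~\ref{lem:couple} and Proposition~\ref{prop:K} finish the proof.
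\end{proof}

\section{Failure of the Basic Algorithm for Non-Gaussian Kernels}\label{sec:counter}

Let $N\ge2$ and $q\ne1$. We build a reward that holds the iterates near a circle and carries them around it as $\beta$ decreases.

\subsection{Construction of the cost}

Let $g$ be the marginal density of $G$ on $\R^{N-1}$. The following lemma is the only place where $q\neq1$ is used. It provides a local maximum whose height drops when the smoothing is reduced.

\begin{lemma}\label{lem:profile}
There are $\lambda\ge4$, $\delta\in(0,1)$, $c>0$ and a smooth function $p$ of period $2\pi\lambda$ such that
\[
W(z,\varphi)=\int_{\R^{N-1}}g(y)\,p(\log\|z+y\|+\varphi)\dd y
\]
satisfies $W(0,0)=0$ and, for $\|z\|\le\delta$ and $|\varphi|\le4\delta$,
\begin{equation}\label{eq:W}
\partial_\varphi W\ge1,\qquad z\cdot\nabla_zW\le-c\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Integrating out one coordinate gives $g(y)\propto(1-k\|y\|^2)_+^e$, where $k=(1-q)/(N+2-Nq)$ and $e=1/(1-q)+1/2$ are both nonzero. Fix an annulus inside a centered ball on which $g$ is positive and analytic.

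The radial functions $\operatorname{div}(yg)$ and $\Delta g$ are linearly independent on the annulus. Indeed, a linear relation would extend to the ball by analyticity. Write $g$ as a function of the radius $t$. The divergence theorem would then make $g'(t)/(tg(t))$ constant, whereas this ratio equals $-2ke/(1-kt^2)$.

Hence there is a smooth function $P_0(y)=p_0(\log\|y\|)$, supported in the annulus, with
\[
-\int\operatorname{div}(yg)\,P_0=3,\qquad \int(\Delta g)\,P_0=-1 .
\]
For $p=p_0$, these two numbers are $\partial_\varphi W(0,0)$ and $\Delta_zW(0,0)$, by integration by parts.

Now let $p=\sum_{j\in\mathbb Z}p_0(\cdot+2\pi\lambda j)$, with $\lambda$ large. The added terms have disjoint supports, lying in a ball of radius $O(e^{-2\pi\lambda})$ or outside a ball with radius of order $e^{2\pi\lambda}$. For the inner terms we put derivatives on $g$. For the outer terms we put them on $p(\log\|\cdot\|+\varphi)$, where they are bounded. This shows that $W$ is smooth near $(0,0)$, and that the added terms change the two numbers by $o(1)$ as $\lambda\to\infty$.

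Fix $\lambda\ge4$ with $\partial_\varphi W(0,0)\ge2$ and $\Delta_zW(0,0)<0$. Subtract a constant from $p$ to make $W(0,0)=0$. Since $W$ is radial in $z$, its $z$-gradient vanishes at $z=0$ and its $z$-Hessian there is a multiple of the identity. Now \eqref{eq:W} follows by continuity.
\end{proof}

Translating and rescaling the parameter changes only $a_*$ and $\beta_*$, so we may assume that $C$ contains the ball of radius $2$ around the origin. On the solid torus $\|y\|<1/2$, use an angle $s$ and a transverse coordinate $y\in\R^{N-1}$:
\[
x=\big((1+y_1)\cos s,\ (1+y_1)\sin s,\ y_2,\dots,y_{N-1}\big).
\]
Choose $\tau\le\delta/\lambda$ such that $2\pi/\tau$ is an integer. Call the points of $\tau(\mathbb Z+\frac12)$ \emph{gates}, and let $I=[-\tau/4,\tau/4]+2\pi\mathbb Z$. Choose two smooth functions on $\R$ as follows.
\begin{itemize}
\item The function $\ell$ is nondecreasing and is constant near $0$. The difference $\ell(s)-\lambda s$ is $2\pi$-periodic and vanishes outside $I$. In particular, $|\ell(s)-\lambda s|\le\delta/2$.
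\item The function $\chi$ is $2\pi$-periodic, vanishes on $I$ and satisfies $|\chi|\le1/2$. At every gate, $\chi'=-M$, where $M=(2+2\lambda\sup|p'|)/\delta$.
\end{itemize}
Define
\[
f(x)=\sin s+(1+\chi(s))\,p\big(\log\|y\|+\ell(s)\big)\qquad(0<\|y\|<1/2),
\]
and $f=0$ elsewhere. This is well defined because $p$ has period $2\pi\lambda$. On $C$, put $r=\frac12+Af$ and $J=1/r-1$, where $A>0$ is so small that $\frac14\le r\le\frac34$.

For the underlying system, take $Y_{m+1}=J(\theta)$ and $h(Y)=|Y|$. Assumption~\ref{as:erg} holds, and every run is ideal, whatever the block lengths.

\subsection{Behavior of the iterates}

Treat $s$ as a real number. For a point with coordinates $(s,y)$ and a scale $\beta$, write
\[
z=y/\beta,\qquad t=\lambda s+\log\beta,\qquad \varphi=\ell(s)+\log\beta=t+\ell(s)-\lambda s .
\]
Put $F(s,z,t)=\cos s+\chi'(s)W(z,\varphi)+(1+\chi(s))\,\ell'(s)\,\partial_\varphi W(z,\varphi)$.

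\begin{lemma}\label{lem:force}
As $\beta\to0$, uniformly in $s$ and in $\|z\|\le\delta$,
\begin{equation}\label{eq:force}
\partial_su_\beta=AF(s,z,t)+o(1),\qquad
\beta\nabla_yu_\beta=A(1+\chi(s))\nabla_zW(z,\varphi)+o(1).
\end{equation}
There is $\epsilon\in(0,\delta/\lambda)$ such that, whenever $\|z\|\le2\epsilon$,
\begin{itemize}
\item[(i)] $F\ge1/4$ if $|t|\le\epsilon$;
\item[(ii)] $F\le-1/2$ if $\sigma\le s\le\sigma+\epsilon$ for a gate $\sigma$ with $\delta\le\lambda\sigma+\log\beta\le2\delta$.
\end{itemize}
Finally, the point $\theta^*=(1,0,\dots,0)$ does not belong to $K_q$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, the gradient of $G_\beta*\one_C$ tends to zero uniformly on the torus. So only $AG_\beta*f$ matters. Rotations in $s$ preserve both the kernel and the torus. Hence $\partial_s(G_\beta*f)=G_\beta*\partial_sf$, and
\[
\partial_sf=\cos s+\chi'\,p+(1+\chi)\,\ell'\,p'
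\]
is bounded, with $p$ and $p'$ evaluated at $\log\|y\|+\ell(s)$.

Express $\eta$ in the orthonormal frame attached to the point $\theta$ with coordinates $(s,\beta z)$, and let $\eta^\perp$ be its transverse part. For fixed $\eta$, the point $\theta+\beta\eta$ has angle $s+o(1)$ and transverse coordinate $\beta(z+\eta^\perp+o(1))$. Dominated convergence gives the first formula in \eqref{eq:force}. Applied to \eqref{eq:grad}, it also gives the second, because
\[
\E_{\widetilde G}\big[\eta^\perp p(\log\|z+\eta^\perp\|+\varphi)\big]=\nabla_zW(z,\varphi).
\]
For uniformity, apply the same argument along sequences for which $z$, $s$ modulo $2\pi$, and $\varphi$ modulo $2\pi\lambda$ converge.

Consider $z=0$ and $t=0$. If $s\notin I$, then $\varphi=0$ and $W=0$, so $F\ge-1+\lambda/2\ge1$. If $s\in I$, then $\chi'=0$, $\ell'\ge0$ and $|\varphi|\le\delta/2$, so $F\ge\cos s\ge1/2$. Next let $z=0$, let $s$ be a gate and let $\delta\le t\le2\delta$. Then $W\ge\delta$ by \eqref{eq:W}, and the choice of $M$ gives $F\le-1$. Since $F$ is continuous and periodic in $s$, statements (i) and (ii) follow for small $\epsilon$.

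Near $\theta^*$ we have $\partial_sf=\cos s$ almost everywhere. Therefore $\partial_su_\beta\ge A/2$ on a fixed neighborhood of $\theta^*$ for all small $\beta$, and $\theta^*\notin K_q$.
\end{proof}

\begin{theorem}\label{thm:counter}
Let $N\ge2$ and $q<1+2/N$, with $q\ne1$. There are a system satisfying Assumptions~\ref{as:erg} and~\ref{as:block}, with bounded $J$, and an interior point $\theta^*\notin K_q$ with the following property. For every schedule in Assumption~\ref{as:step} with $\alpha<1$, every sufficiently large $n_0$ and a suitable initial parameter, $\theta^*$ is a limit point of the basic algorithm with probability at least $1/2$.
\end{theorem}

\begin{proof}
Use the system constructed above. Modify the run by cancelling every step with $\gamma_n\|\eta_n\|>1$. This changes the run with probability at most $N\sum_{n\ge n_0}\gamma_n^2$. The modified increments have length at most $\beta_n$. They satisfy \eqref{eq:moments}, with an additional error $O(\gamma_n^2\beta_n)$ in the mean.

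Let $s_n,z_n,t_n,\varphi_n$ be the coordinates of $\theta_n$ at scale $\beta_n$, with the angle followed continuously. Let $\sigma_n$ be the first gate with $\lambda\sigma_n+\log\beta_n\ge\delta$. Then $\sigma_n$ is nondecreasing and $\lambda\sigma_n+\log\beta_n\le2\delta$. Define
\[
\Psi_n=(\|z_n\|-\epsilon)_+^2+(-t_n)_+^2+(s_n-\sigma_n)_+^2 .
\]
Start at $z_{n_0}=0$ and $t_{n_0}=0$, so that $\Psi_{n_0}=0$.

Suppose that $\Psi_n\le\epsilon^2$. Then $\|z_n\|\le2\epsilon\le\delta$, $s_n\le\sigma_n+\epsilon$, $-\epsilon\le t_n\le3\delta$ and $|\varphi_n|\le4\delta$. Since $\alpha<1$, we have $\log(\beta_n/\beta_{n+1})=O(1/n)=o(a_n)$, which is also $o(\gamma_n)$. Taylor expansion of the coordinates and \eqref{eq:force} give
\begin{align*}
\E[z_{n+1}-z_n\mid\F_n]&=\gamma_n\big(A(1+\chi(s_n))\nabla_zW(z_n,\varphi_n)+o(1)\big),\\
\E[s_{n+1}-s_n\mid\F_n]&=a_n\big(AF(s_n,z_n,t_n)+o(1)\big)+O(\gamma_n^2),\\
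\E[t_{n+1}-t_n\mid\F_n]&=\lambda a_n\big(AF(s_n,z_n,t_n)+o(1)\big)+O(\gamma_n^2).
\end{align*}
All three increments have conditional second moments $O(\gamma_n^2)$.

Each term of $\Psi_n$ has a Lipschitz gradient in its coordinate. For large $n$, each first-order term in its expansion has conditional mean at most $O(\gamma_n^2)$. For the first term of $\Psi_n$, this follows from \eqref{eq:W} on $\epsilon\le\|z_n\|\le2\epsilon$. For the second and third, it follows from parts (i) and (ii) of Lemma~\ref{lem:force}, respectively. Replacing $\sigma_n$ by $\sigma_{n+1}$ cannot increase the third term. Thus, with a constant $c_1$ independent of $n$ and $n_0$,
\[
\E[\Psi_{n+1}\mid\F_n]\le\Psi_n+c_1\gamma_n^2\qquad\text{on }\{\Psi_n\le\epsilon^2\}.
\]
Stopping when $\Psi_n$ first exceeds $\epsilon^2$ shows that this happens with probability at most $c_1\epsilon^{-2}\sum_{n\ge n_0}\gamma_n^2$.

For large $n_0$, with probability at least $1/2$, no step is cancelled and $\Psi_n\le\epsilon^2$ for all $n$. On that event the distance from $\theta_n$ to the circle $y=0$ tends to zero. Also $s_n=(t_n-\log\beta_n)/\lambda\to\infty$, with increments tending to zero. Every point of the circle, including $\theta^*$, is therefore a limit point.
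\end{proof}

\noindent\textbf{Remark.} The proof uses only the mean and the second-moment bound in \eqref{eq:moments}. For $q>0$, it therefore also applies when Step~3 samples from $G$ and uses the weight of \citet{GDB}.

\section{Conclusions}\label{sec:concl}

SF algorithms can converge to the stationary set of a long-run average cost that is only measurable. With polynomially decreasing smoothing in dimension at least two, the Gaussian is the only $q$-Gaussian kernel for which the basic algorithm always does so. For the other kernels, a cost can be arranged so that reducing $\beta$ repeatedly undoes the progress of the gradient steps. Reducing $\beta$ in stages, with a random move at each reduction, prevents this for all $q$.

Our counterexample is discontinuous, while Lipschitz costs cause no difficulty for any $q$. We have not determined the weakest modulus of continuity under which the basic algorithm converges when $q\neq1$.

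\appendix
\section*{APPENDIX: Sampling from the escort distribution}

Let $Z$ be standard normal in $\R^N$, and let $V$ be an independent chi-squared variable with $k$ degrees of freedom. Then $Z/\sqrt{V+\|Z\|^2}$ has density proportional to $(1-\|x\|^2)^{k/2-1}$ on the unit ball, and $Z/\sqrt V$ has density proportional to $(1+\|x\|^2)^{-(N+k)/2}$. Hence a sample from $\widetilde G$ is given by
\[
\eta=\begin{cases}
\sqrt{\dfrac{N+2-Nq}{1-q}}\;\dfrac{Z}{\sqrt{V+\|Z\|^2}}, & k=\dfrac{2}{1-q},\quad q<1,\\[3ex]
\sqrt{\dfrac{N+2-Nq}{q-1}}\;\dfrac{Z}{\sqrt V}, & k=\dfrac{2q}{q-1}-N,\quad q>1.
\end{cases}
\]
Step~4 needs a sample from $G$. For this, increase $k$ by two in the first case and decrease it by two in the second, which gives the sampler of \citet{GDB}.

\end{document}
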